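\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}\mathrm{ar}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\allowdisplaybreaks

\title{On the bias--variance trade-off for nonnegative density estimators on the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:}
On a face of codimension $j$ of the $d$-dimensional simplex, the Bernstein density estimator attains bias $b$ with a variance of order $n^{-1}b^{-(d+j)/2}$. We ask how much of this cost is forced by nonnegativity alone. For a fixed point and a sufficiently large H\"older ball of order $\beta\ge2$, we determine the least worst-case variance among \emph{all} nonnegative estimators, linear or not, whose bias is at most $b$ throughout the ball. The upper and lower bounds agree up to powers of $\log(n/b)$ for all small $b$ outside a window, of at most logarithmic relative width, around one critical bias. For fixed $n$, the Bernstein exponent $(d+j)/2$ is optimal whatever the value of $\beta$. For large $n$, nonlinear estimators do polynomially better. When $d+j>2+2d/\beta$, the least variance jumps by a power of $n$ across the critical window. As consequences, we find the faces on which nonnegative estimators can have uniform bias $o(n^{-1/2})$ and vanishing variance for $\beta$ large enough, and the critical exponent for the number of nonnegative estimates that can be averaged without losing the minimax rate.}

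\section{Introduction}\label{sec:intro}

Let $\cS_d=\{\bb y\in[0,1]^d:\|\bb y\|_1\le1\}$, and let $\bb X_1,\dots,\bb X_n$ be independent observations with density $f$ on $\cS_d$. The Bernstein estimator of order $m$ averages a histogram against the $\mathrm{Multinomial}(m-1,\bb x)$ probabilities $P_{\bb k,m-1}(\bb x)$:
\[
\widetilde f_{n,m}(\bb x)=\frac{m^d}{n}\sum_{\bb k}\#\Big\{i:\bb X_i\in\big(\tfrac{\bb k}{m},\tfrac{\bb k+\bb 1}{m}\big]\Big\}\,P_{\bb k,m-1}(\bb x).
\]
Suppose that $\|\bb x\|_1<1$ and that exactly $j$ coordinates of $\bb x$ vanish. For $f$ of class $C^2$ with $f(\bb x)>0$, Ouimet \cite{O22} showed that the bias is $O(m^{-1})$ and that the variance has order $n^{-1}m^{(d+j)/2}$. A bias of order $b$ is thus obtained with a variance of order
\begin{equation}\label{eq:law}
n^{-1}b^{-\kappa},\qquad \kappa=\frac{d+j}{2}.
\end{equation}

To compare \eqref{eq:law} with what other estimators can do, fix $\beta\ge2$ and let $k$ be the largest integer strictly smaller than $\beta$. Write $\|g\|_{C^\beta}$ for the maximum of the sup norms on $\cS_d$ of the partial derivatives of $g$ of order at most $k$ and the $(\beta-k)$-H\"older seminorms of those of order $k$. Let $\cF$ be the set of densities on $\cS_d$ with $\|f\|_{C^\beta}\le L$. The object of this paper is
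\begin{equation}\label{eq:V}
V_n^+(b)=\inf\Big\{\sup_{f\in\cF}\VV_f(T)\ :\ T\ge0,\ \ \sup_{f\in\cF}|\EE_fT-f(\bb x)|\le b\Big\},
\end{equation}
where $T$ ranges over all measurable functions of the sample. The same infimum without the constraint $T\ge0$ is denoted by $V_n(b)$. A lower bound on $V_n^+(b)$ applies in particular to the value at $\bb x$ of any procedure that returns a probability density.

\section{Review of the literature and motivation}\label{sec:review}

The growth of the variance of Bernstein estimators at the boundary was found by Vitale \cite{V75} for $d=1$ and by Tenbusch \cite{T94} for $d=2$. Leblanc \cite{Le12} described the boundary layer of the interval, and Ouimet \cite{O21,O22} treated the interior and the faces of $\cS_d$. The paper \cite{O22} presents the exchange of boundary bias for boundary variance as a rule shared by Bernstein and asymmetric kernel estimators, and names nonnegativity as one of their attractions. It is the starting point of the present work.

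Minimax theory for asymmetric kernels has so far concerned particular families, such as Dirichlet kernels \cite{BGKO} and gamma kernels \cite{O26}. For instance, Dirichlet kernel estimators are not minimax when $\beta>2$. Local polynomial estimators can exploit higher smoothness, even on complicated domains \cite{BKO,BK26}, but they may be negative.

Many authors have tried to combine nonnegativity with small bias by giving up linearity. Examples are the extrapolation of Terrell and Scott \cite{TS80}, the variable bandwidths of Abramson \cite{A82} (see also \cite{GS10}), the multiplicative correction of Jones, Linton and Nielsen \cite{JLN95}, the boundary correction of Jones and Foster \cite{JF96}, and the corrected Bernstein estimators of Igarashi and Kakizawa \cite{IK14}. Their bias expansions are typically derived where the density is positive. One can also truncate a signed estimator \cite{Ga86}. Truncation never increases the squared error, so nonnegativity has no effect on the minimax mean squared error, but it does create bias. This matters whenever bias and variance play different roles, as when estimates are averaged or inserted into a second estimation step.

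Rosenblatt \cite{R56} proved that no nonnegative estimator is unbiased for all continuous densities. Quantitative trade-offs for arbitrary estimators are due to Low \cite{Lo95} and to Derumigny and Schmidt-Hieber \cite{DS23}, whose work is the closest to ours in its aims. The latter also found, in the sparse Gaussian sequence model, that reducing the bias by a constant factor can force a polynomially large variance. These results impose no sign constraint. Jacob and Thiery \cite{JT15} do impose one, and study when exactly unbiased nonnegative estimators exist in Monte Carlo problems. Finally, Patschkowski and Rohde \cite{PR16} showed that a density can be estimated faster where it is small, an effect that enters our critical bias. We know of no earlier determination of \eqref{eq:V}, even for $d=1$.

\section{Contribution, outline and notation}

\subsection{Contribution}

Put $u=n^{-1}b^{-d/\beta}$, which is the order of $V_n(b)$. For $\beta\ge2$, $L$ large and $b$ small, we prove that $V_n^+(b)$ has the order of
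\begin{equation}\label{eq:frontier}
u+u^{q}+n^{-1-\gamma}\,b^{-\kappa}\,\ind_{\{b\le n^{-\gamma}\}},
\end{equation}
with the exponents $q$ and $\gamma$ given in \eqref{eq:exponents}. This holds up to powers of $\log(n/b)$ and outside a window around $n^{-\gamma}$, whose endpoints differ by a constant or logarithmic factor.

The second term in \eqref{eq:frontier} is already forced by densities close to the uniform one. The third is the Bernstein law \eqref{eq:law} multiplied by $n^{-\gamma}$. It is forced by densities for which $f(\bb x)$ is about $n^{-\gamma}$, too small to be reliably distinguished from zero. At such densities, a nonnegative estimator with very small bias must obtain most of its mean from a rare event, as a narrow nonnegative kernel does. So the dependence on the face found in \cite{O22} is shared by all nonnegative estimators, and nonlinearity can improve on \eqref{eq:law} in this range by at most a factor $n^{-\gamma}$, up to logarithms.

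The lower bound for the third term compares three densities. It uses the fact that the integral of a nonnegative statistic is log-convex along geometric interpolations of the likelihood, which an affine function close to its zero is not. The upper bound multiplies a box estimator by a bounded correction. The multiplicative form goes back to \cite{JLN95,JF96}. Unbiased estimation of a geometric series from independent copies is a standard Monte Carlo device \cite{JT15}, and we truncate the resulting products by their total resolution, in the manner of Smolyak \cite{S63}.

Our estimator depends on $\beta$, $L$, $b$ and $\bb x$, and its purpose is to show that the lower bound is sharp. We do not determine the exact logarithmic factors, and we do not treat integrated losses.

\subsection{Outline}

Section~\ref{sec:main} states the bounds on $V_n^+(b)$, and Section~\ref{sec:appl} gives two applications. Sections~\ref{sec:proofs} and~\ref{sec:proofs2} contain the corresponding proofs, which rely on three lemmas from Appendix~\ref{sec:tech}.

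\subsection{Notation}

Let $\cJ=\{i:x_i=0\}$ and $j=|\cJ|$. Set $\omega=2$ if $j=0$ and $\omega=1$ if $j\ge1$. The case $(d,j)=(1,0)$ is called \emph{exceptional}. Define
\begin{equation}\label{eq:exponents}
q=\frac{\beta(1+\kappa)}{\beta+d},\qquad
\gamma=\begin{cases}\dfrac{\beta}{2\beta+d-\omega},&(d,j)\ne(1,0),\\[2mm] 2/3,&(d,j)=(1,0).\end{cases}
\end{equation}
Let $r_n=(n\log n)^{-\gamma}$ if $j=1$ or $(d,j)=(2,0)$, and $r_n=n^{-\gamma}$ otherwise. Since $\beta\ge2$,
\begin{equation}\label{eq:facts}
\beta\kappa\ge d,\qquad q\ge1,\qquad \frac1{1+\kappa}\le\gamma<\min\{1,\beta/d\}.
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $d,\beta,L,\bb x$ and may change between occurrences. We write $A\asymp B$ for $cB\le A\le CB$. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and $|B|$ is the volume of a set $B\subseteq\R^d$.

\section{Results for the least variance $V_n^+(b)$}\label{sec:main}

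The following conditions are in force in this section and the next:
\begin{equation}\label{eq:assump}
\begin{aligned}
&\bullet\ \ \beta\ge2,\text{ and }\bb x\in\cS_d\text{ is fixed with }\|\bb x\|_1<1;\\
&\bullet\ \ L\ge L_0(d,\beta,\bb x),\quad n\ge3,\quad 0<b\le b_0(d,\beta,L,\bb x).
\end{aligned}
\end{equation}
Here $L_0$ is sufficiently large and $b_0$ is sufficiently small. The condition on $L$ allows densities in $\cF$ to vanish at $\bb x$.

\begin{remark}
Any point of $\cS_d$ can be made to satisfy $\|\bb x\|_1<1$ by permuting the barycentric coordinates, which changes the H\"older norm by a bounded factor. Also, moving $\bb x$ by $O(b)$ changes $f(\bb x)$ by $O(b)$. Up to a constant factor in the bias, the results therefore cover the boundary layer $x_i=\lambda_i/m$, $i\in\cJ$, of \cite{O22}, with $m\asymp1/b$.
\end{remark}

We begin with the benchmark for signed estimators, which is the density version of a known bound \cite{Lo95,DS23}, and with a range in which truncation is harmless.

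\begin{lemma}[Signed and truncated estimators]\label{lem:signed}
Assume \eqref{eq:assump}. Then $V_n(b)\asymp u$. If $b\ge Cn^{-\beta/(2\beta+d-\omega)}$, then also $V_n^+(b)\asymp u$.
\end{lemma}

The next two theorems are the main results.

\begin{theorem}[Lower bound for all nonnegative estimators]\label{thm:lower}
Assume \eqref{eq:assump}. Then
\[
V_n^+(b)\ge c\left\{u+u^q+\frac{r_n\,b^{-\kappa}}{n\log^2(r_n/b)}\,\ind_{\{b\le cr_n\}}\right\}.
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Assume \eqref{eq:assump}. Then
\[
V_n^+(b)\le\{\log(n/b)\}^{C}\left\{u+u^q+n^{-1-\gamma}\,b^{-\kappa}\,\ind_{\{b\le Cn^{-\gamma}\}}\right\}.
\]
\end{theorem}

Together, they give the exponent of the least variance for every polynomial bias except the critical one.

\begin{corollary}[Exponent and jump]\label{cor:exponent}
Assume \eqref{eq:assump}. For $t>0$ with $t\ne\gamma$, we have $V_n^+(n^{-t})=n^{\Psi(t)+o(1)}$ as $n\to\infty$, where
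\[
\Psi(t)=\begin{cases}td/\beta-1,&t<\gamma,\\ \max\{td/\beta-1,\ q(td/\beta-1),\ \kappa t-1-\gamma\},&t>\gamma.\end{cases}
\]
If $d+j>2+2d/\beta$, then for all large $n$,
\begin{equation}\label{eq:jump}
\frac{V_n^+(c\,r_n)}{V_n^+(Cn^{-\gamma})}\ge c\,n^{\gamma(\kappa-1-d/\beta)}.
\end{equation}
\end{corollary}

\begin{remark}
At a vertex of the tetrahedron with $\beta=4$, the least variance at bias $Cn^{-2/5}$ has order $n^{-7/10}$. At bias $cn^{-2/5}$, it is at least of order $n^{-1/5}$. A constant factor in the bias thus costs a factor $\sqrt n$ in the variance, whereas for signed estimators it costs a constant.
\end{remark}

\begin{remark}
None of the three terms can be dropped. For $d=1$, $j=0$ and $\beta=3$, they dominate in turn on $t<3$, on $3<t<13/3$ and on $t>13/3$.
\end{remark}

For a fixed sample size, the logarithms disappear. The result is a quantitative form of Rosenblatt's theorem, and shows that the exponent in \eqref{eq:law} cannot be lowered by any nonnegative estimator, however large $\beta$ is.

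\begin{theorem}[Fixed sample size]\label{thm:fixed}
Assume \eqref{eq:assump}. For each $n$, there are $c_n,b_n>0$, also depending on $d,\beta,L,\bb x$, such that
\[
c_n\,b^{-\kappa}\le V_n^+(b)\le Cn^{-1}b^{-\kappa},\qquad 0<b\le b_n.
\]
\end{theorem}

\section{Results for undersmoothing and averaging}\label{sec:appl}

Two-step semiparametric arguments often require a first-step estimator with bias $o(n^{-1/2})$ and standard deviation $o(n^{-1/4})$; see \cite[Section~8]{NM94}. By Lemma~\ref{lem:signed}, signed estimators meet the pointwise versions of these requirements on every face as soon as $\beta>d$. For nonnegative estimators, smoothness cannot compensate for dimension.

\begin{corollary}[Bias $o(n^{-1/2})$]\label{cor:rootn}
Assume \eqref{eq:assump}, and consider sequences of nonnegative estimators of $f(\bb x)$ whose bias is $o(n^{-1/2})$ uniformly over $\cF$.
\begin{enumerate}
\item[(i)] If $d+j\le5$ and $\beta$ is large enough, the worst-case variance can be $o(1)$. If $d+j\ge6$, it tends to infinity, for every $\beta\ge2$.
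\item[(ii)] If $d+j\le3$ and $\beta$ is large enough, the worst-case variance can be $o(n^{-1/2})$. If $d+j\ge4$, this is impossible, for every $\beta\ge2$.
\end{enumerate}
\end{corollary}

Under \eqref{eq:law}, the two conditions would be $d+j\le3$ and $d+j\le1$. Nonlinearity thus gains exactly two units of $d+j$ in each case.

Next, suppose that an estimator $T$ is computed on each of $M$ independent samples of size $n$, and let $\overline T$ be the average of the results. Undersmoothing before averaging is the usual way to retain the accuracy of the pooled sample \cite{ZDW15}. By Lemma~\ref{lem:signed}, a signed $T$ attains the pooled minimax rate $(nM)^{-2\beta/(2\beta+d)}$ for every $M$. Let
\[
\mathcal R_{n,M}^+=\inf_{T\ge0}\ \sup_{f\in\cF}\EE_f\{\overline T-f(\bb x)\}^2.
\]

\begin{corollary}[Averages of nonnegative estimators]\label{cor:average}
Assume \eqref{eq:assump}, and that $\beta>2$ or $j\ge1$. Let $M=\lceil n^\mu\rceil$ with $\mu\ge0$ fixed, and put
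\[
t_\mu=\frac{(1+\mu)\beta}{2\beta+d},\qquad t_\star=\min\left\{\frac\beta d,\ \frac{\gamma}{\min(1,\kappa-d/\beta)}\right\}.
\]
If $t_\mu<t_\star$, then $\mathcal R_{n,M}^+=(nM)^{-2\beta/(2\beta+d)+o(1)}$. If $t_\mu>t_\star$, there is an $\varepsilon>0$ such that $\mathcal R^+_{n,M}\ge n^{\varepsilon}(nM)^{-2\beta/(2\beta+d)}$ for all large $n$.
\end{corollary}

When $d+j>2+2d/\beta$, we have $t_\star=\gamma$. In terms of the total sample size $nM$, the threshold for $M$ is then $(nM)^{2/(2\beta+d)}$ in the interior and $(nM)^{1/(2\beta+d)}$ on the boundary.

\section{Proof of the results for the least variance $V_n^+(b)$}\label{sec:proofs}

Translate the simplex so that $\bb x=\bb 0$, and write $\theta=f(\bb 0)$. For $h,H>0$ and $0<\lambda\le1$, define
\begin{gather*}
Q_h=[0,h]^{\cJ}\times[-h,h]^{\cJ^c},\qquad
B(H,\lambda)=[0,\lambda H]^{\cJ}\times[-\sqrt\lambda H,\sqrt\lambda H]^{\cJ^c},\\
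\rho(\bb z)=\sum_{i\in\cJ}z_i+\sum_{i\notin\cJ}z_i^2 .
\end{gather*}
Fix $h_\star\in(0,1]$ such that the simplex contains $Q_{h_\star}$. We have $|B(H,\lambda)|\asymp\lambda^\kappa H^d$, and the part of the simplex where $\rho\le t$ has volume at most $Ct^\kappa$. Let $f_\star=\rho/\int\rho$, with the integral taken over the simplex. The uniform density equals $d!$. We may take $L_0=2(d!+\|f_\star\|_{C^\beta}+1)$.

Fix a smooth function $\varphi$, supported in $(-1,1)^d$, with $\varphi=1$ on $[-\frac12,\frac12]^d$ and $\int_{Q_1}\varphi=0$. For any fixed smooth compactly supported $\psi$, the norm $\|h^\beta\psi(\cdot/h)\|_{C^\beta}$ is bounded over $h\in(0,1]$. Below, $c_1>0$ is a small constant, chosen in particular so that each perturbation $g$ has $\|g\|_{C^\beta}\le1/2$.

The \emph{empirical version} of a functional $\int Kf$ is the sample mean of $K$. In the lower bounds, $T$ has bias at most $b$ over $\cF$, and $V<\infty$ is its worst-case variance.

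\subsection{Proof of Lemma~\ref{lem:signed}}

Let $h=(4b/c_1)^{1/\beta}$, $g=4b\,\varphi(\cdot/h)$ and $f_t=d!+tg\in\cF$ for $t\in[0,1]$. The Cram\'er--Rao inequality gives
\[
\Big|\frac{\mathrm d}{\mathrm dt}\EE_{f_t}T\Big|\le\Big(Vn\int \frac{g^2}{f_t}\Big)^{1/2}\le Cb\,(Vnh^d)^{1/2}.
\]
Since $\EE_{f_1}T-\EE_{f_0}T\ge2b$, it follows that $V\ge c/(nh^d)\ge cu$.

Now take $h=(cb)^{1/\beta}$, and let $\widehat\theta_h$ be the empirical version of the functional $\theta_h$ in Lemma~\ref{lem:local}. Its bias is at most $Ch^\beta$, and its variance satisfies $\sigma^2\le C(\theta+h^\omega)/(nh^d)\le Cu$. For $c$ small, this proves $V_n(b)\le Cu$.

Taking the positive part of $\widehat\theta_h$ does not increase its variance. With $Z=\widehat\theta_h-\theta_h$, it adds to the mean at most $Ch^\beta+\EE(-Z-\theta)_+$. Since $(-z-\theta)_+\le\min\{|z|,z^2/(4\theta)\}$, the cases $\theta\le h^\omega$ and $\theta>h^\omega$ give
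\[
\EE(-Z-\theta)_+\le C\Big(\frac{h^\omega}{nh^d}\Big)^{1/2}+\frac{C}{nh^d}.
\]
Both terms are at most $Ch^\beta$ when $nh^{2\beta+d-\omega}\ge1$. This proves the second claim.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The term $u$ comes from Lemma~\ref{lem:signed}. From now on, $T\ge0$.

\medskip\noindent\emph{Step 1: the term $u^q$.}
We may assume that $u$ exceeds a large constant, since otherwise $u^q\le Cu$. For a small constant $\varepsilon>0$, put
\[
H=(\varepsilon b/n)^{1/(\beta+d)},\qquad \lambda=\frac{b}{c_1H^\beta}=c_1^{-1}(\varepsilon u)^{-\beta/(\beta+d)}\le1 .
\]
Let $\chi:\R^d\to[0,1]$ be smooth and supported in $(-1,1)^d$, with $\chi(\bb0)=1$. Set
\[
g(\bb z)=8c_1H^\beta\{\lambda-\rho(\bb z/H)\}\chi(\bb z/H),\qquad f_0=d!,\qquad f_1=\frac{d!+g}{1+\int g}.
\]
Both densities belong to $\cF$. We have $g(\bb0)=8b$ and $g_+\le8b\,\ind_{B(H,\lambda)}$. Since $nH^d=\varepsilon c_1\lambda$,
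\[
n\int|g|\le C\varepsilon b,\qquad n\int g_+^2\le Cb^2\lambda^{1+\kappa}\le1,
\]
with $C$ independent of $\varepsilon$. Hence $W=\prod_{i=1}^n\{1+g_+(\bb X_i)/d!\}$ satisfies $\EE_{f_0}W\le1+C\varepsilon b$ and $\VV_{f_0}W\le Cb^2\lambda^{1+\kappa}$. Because $T\ge0$, we may discard the negative part of $g$:
\[
\EE_{f_1}T\le\Big(1+\int g\Big)^{-n}\EE_{f_0}[TW]\le(1+C\varepsilon b)(d!+b)+Cb\,(V\lambda^{1+\kappa})^{1/2}.
\]
On the other hand, $\EE_{f_1}T\ge f_1(\bb0)-b\ge d!+7b-C\varepsilon b$. For $\varepsilon$ small, we obtain $V\ge c\lambda^{-1-\kappa}\ge cu^q$.

\medskip\noindent\emph{Step 2: three densities.}
Suppose that $G=r_n/b$ exceeds a large constant. Define
\[
s=\frac{r_n}{\log G},\qquad h=(s/c_1)^{1/\beta}\le h_\star,\qquad g=s\,\varphi(\cdot/h),\qquad f_i=f_\star+ig\quad(i=0,1,2).
\]
On $Q_{h/2}$ we have $g=s$. On $Q_h\setminus Q_{h/2}$ we have $\rho\ge h^2/4\ge s/(4c_1)$, so $|g|\le f_\star/4$ there if $c_1$ is small. Thus $f_i\in\cF$, $f_i(\bb0)=is$, and $f_1\asymp f_2\asymp s+\rho$ on $Q_h$.

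Since $f_1^2=f_0f_2+g^2$, the function $Y=\log\{f_1^2/(f_0f_2)\}$ is nonnegative, vanishes outside $Q_h$, and satisfies
\begin{equation}\label{eq:Y}
Y\le e^Y-1\le\frac{Cs^2}{\rho(s+\rho)}.
\end{equation}
Let $S=\sum_{i=1}^nY(\bb X_i)$, $t=\log\{s/(48b)\}$ and $p=\PP_{f_1}(S>t)$. The joint densities are related by $f_1^{\otimes n}=e^{S/2}(f_0^{\otimes n}f_2^{\otimes n})^{1/2}$. Using $T\ge0$ and the Cauchy--Schwarz inequality,
\[
\EE_{f_1}[T\ind_{\{S\le t\}}]\le(e^t\,\EE_{f_0}T\ \EE_{f_2}T)^{1/2}\le(e^t\cdot b\cdot3s)^{1/2}=s/4 .
\]
As $\EE_{f_1}T\ge s-b\ge3s/4$, we deduce that
\begin{equation}\label{eq:rare}
s/2\le\EE_{f_1}[T\ind_{\{S>t\}}]\le2sp+(Vp)^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: the event $\{S>t\}$ is rare.}
We verify the hypotheses of Lemma~\ref{lem:tail} under $f_1$, with $\varepsilon=ns^{1+\kappa}$. By \eqref{eq:Y},
\[
n\,\EE_{f_1}(Y\wedge1)\le Cn\int_{Q_h}\min\{s+\rho,\,s^2/\rho\}\le Cns^2I,\qquad I=\int_{Q_h}\frac{\mathrm d\bb z}{s+\rho(\bb z)}.
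\]
If $j\ge2$, keeping only two coordinates from $\cJ$ in $\rho$ gives $I\le Ch^{d-1}$. If $j=1$, then $I\le Ch^{d-1}\log(1/s)$. If $j=0$, polar coordinates bound $I$ by $Ch^{d-2}$, $C\log(1/s)$ and $Cs^{-1/2}$ for $d\ge3$, $d=2$ and $d=1$, respectively. In every case $s^2I\le Cs^{1/\gamma}$, with an additional factor $\log(1/s)$ exactly when $r_n$ contains a logarithm. Since $s\le r_n$, we get $ns^2I\le C$.

For $0<y\le1$, the inequality $Y>y$ implies $\rho\le Cs/\sqrt y$. For $y\ge1$, it implies $\rho\le Cse^{-y}$. Integrating $f_1\le C(s+\rho)$ over these sets gives
\[
n\,\PP_{f_1}(Y>y)\le\begin{cases}C\varepsilon y^{-(1+\kappa)/2},&0<y\le1,\\ C\varepsilon e^{-\kappa y},&y\ge1.\end{cases}
\]
By \eqref{eq:facts}, $nr_n^{1+\kappa}\le1$, so $t\le\log G\le1/\varepsilon$. Moreover, $t$ is large when $G$ is. Lemma~\ref{lem:tail} yields $p\le C\varepsilon te^{-\kappa t}\le1/8$. Finally, \eqref{eq:rare} gives
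\[
V\ge\frac{s^2}{16p}\ge\frac{c\,s^2(s/b)^\kappa}{ns^{1+\kappa}\log G}=\frac{c\,r_nb^{-\kappa}}{n\log^2G}.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\Lambda=\log(n/b)$. By decreasing $b_0$, we may assume that $\Lambda$ exceeds any given constant. Let
\[
s_1=\max\{b,n^{-\gamma}\},\qquad s_0=\Lambda^{2d+15}s_1 .
\]
We shall construct $T\ge0$ such that, for all $f\in\cF$,
\begin{equation}\label{eq:goal}
|\EE T-\theta|\le C\Lambda b,\qquad \EE(T-\theta)^2\le\Lambda^C\big\{u+u^q+n^{-1}s_1b^{-\kappa}+b^2\big\}.
\end{equation}

Let us first see why this suffices. By Lemma~\ref{lem:signed}, we only need to treat $b\le Cn^{-\beta/(2\beta+d-\omega)}$, and then $b^2\le Cu$. If $b\le Cn^{-\gamma}$, then $s_1\le Cn^{-\gamma}$. Otherwise we are in the exceptional case, where $n^{-1}s_1b^{-\kappa}=n^{-1}b^{1/2}\le u$. Applying \eqref{eq:goal} with $b/\Lambda^2$ in place of $b$ brings the bias below $b$, and changes the variance bound only by a power of $\Lambda$.

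For a box $B$, let $A=|B|^{-1}\int_Bf$ and let $\widehat A\ge0$ be its empirical version. On a sample of size $n'$, its variance is at most $A/(n'|B|)$. The \emph{plain box} $B(h_\star,b)$ has volume of order $b^\kappa$, and $|A-\theta|\le Cb$ by Lemma~\ref{lem:local}(c). If $s_0>1$, this box estimator already satisfies \eqref{eq:goal}.

Assume therefore that $s_0\le1$, so that $n\ge\Lambda^{2d+15}$. Let $R=\lceil\Lambda\rceil$, and take $R+3$ disjoint blocks of observations, each of size $n'\ge cn/\Lambda$. Set $\alpha=1/2$ in the exceptional case and $\alpha=1/\beta$ otherwise. The definition of $\gamma$ gives
\begin{equation}\label{eq:scale}
h^\beta\le Ca\quad\text{and}\quad(a+h^\omega)h^{-d}\le Ca^{2-1/\gamma},\qquad\text{for }0<a\le L\text{ and }h=a^\alpha .
\end{equation}

\medskip\noindent\emph{Step 1: a pilot estimate.}
On the first block, compute $\widehat\theta_h$ with $h=s_1^\alpha$, and let $a=\min\{\widehat\theta_h,L\}$. By Lemma~\ref{lem:local}, \eqref{eq:scale} and $s_1^{-1/\gamma}\le n$, the bias of $\widehat\theta_h$ is at most $Cs_1$. Its summands are bounded by $Cns_1$ and have variance at most $Cn(\theta s_1+s_1^2)$. Apply Lemma~\ref{lem:moment} with $p=(\kappa+2)\Lambda$, followed by Markov's inequality. Outside an event of probability $(b/n)^{\kappa+2}$,
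\[
|a-\theta|\le C\Lambda(\theta s_1)^{1/2}+C\Lambda^2s_1\le\Lambda^{-5}(\theta+s_0).
\]
Call the pilot \emph{good} when $|a-\theta|\le\Lambda^{-5}(\theta+s_0)$. Steps 2--6 define $T$ for every value of $a$, and bound its conditional bias and variance when the pilot is good.

\medskip\noindent\emph{Step 2: the choice of the box.}
If $a<s_0$, let $T=\widehat A$ be the plain box estimator on the second block. For a good pilot, $\theta\le2s_0$. The conditional bias is then at most $Cb$, and the conditional variance at most $C\Lambda n^{-1}s_0b^{-\kappa}$, as required.

In the rest of Steps 2--6, we have $s_0\le a\le L$. A good pilot then satisfies $|a-\theta|\le\Lambda^{-4}a$. Define
\[
H_a=\max\left\{\Big(\frac{\Lambda^4b}{a}\Big)^{1/\beta},\ \Big(\frac{\Lambda^{2d+14}\,b}{n\,a^{1+1/\gamma}}\Big)^{1/(\beta+d)}\right\}.
\]
Both fractions are at most $1/\Lambda$, so $H_a\le h_\star$. Choose the integer $N\ge0$ for which $H=h_\star2^{-N}\in[H_a,2H_a)$, and note that $N+1\le C\Lambda$. Put
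\[
\lambda=\frac{b}{H^\beta},\qquad \eta=\frac\lambda a,\qquad \sigma_l=\frac{2^{ld}\Lambda^{2d+10}}{n\,a^{1/\gamma}},\qquad \nu_l=\max\{1,\sigma_l\}.
\]
The choices of $s_0$ and $H_a$ ensure that
\begin{equation}\label{eq:design}
\sigma_0\le1,\qquad \eta\,\nu_N\le\Lambda^{-4},\qquad \lambda\le\min\{a,1\},\qquad \nu_l\,\nu_{l'}\le\nu_{l+l'}.
\end{equation}
The last inequality follows from the first. We use the box $B=B(H,\lambda)$ and compute $\widehat A$ on the second block. Its bias $D=A-\theta$ may be much larger than $b$. Since $\theta=A(1-D/A)$, we correct it by estimating $D/A$.

\medskip\noindent\emph{Step 3: an expansion of $D/A$.}
For $0\le l\le N$, let $h_l=\Lambda^{-2}a^\alpha2^{-l}$. With the notation of Lemma~\ref{lem:local}, set
\[
\theta^{(l)}=\theta_{h_l},\qquad D^{(l)}=D_{h_\star2^{-l}},\qquad A^{(l)}=\theta^{(l)}+D^{(l)}.
\]
That lemma and \eqref{eq:scale} give
\begin{equation}\label{eq:approx}
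|\theta^{(l)}-\theta|\le C\Lambda^{-4}a\,2^{-l\beta},\qquad |D|\le C\lambda H,\qquad |D^{(l)}-D|\le C\lambda H\,2^{-l(\beta-1)}.
\end{equation}
In particular, $A$ and $A^{(N)}$ lie in $[a/2,2a]$, $|D^{(N)}-D|\le Cb$, and $|A^{(N)}-A|\le C(aH^\beta+b)$. Consequently,
\begin{equation}\label{eq:ratio}
\Big|A\frac{D^{(N)}}{A^{(N)}}-D\Big|\le Cb+C\lambda H\Big(H^\beta+\frac ba\Big)\le Cb .
\end{equation}

With the conventions $D^{(-1)}=0$ and $A^{(-1)}=a$, define
\[
v_l=\frac{D^{(l)}-D^{(l-1)}}{a},\qquad w_l=\frac{A^{(l-1)}-A^{(l)}}{a},\qquad 0\le l\le N.
\]
By \eqref{eq:design} and \eqref{eq:approx},
\begin{equation}\label{eq:incr}
|v_l|\le C\eta H\,2^{-l(\beta-1)},\qquad |w_l|\le C\Lambda^{-4}\,2^{-l(\beta-1)}.
\end{equation}
Hence the following series converges absolutely:
\[
\frac{D^{(N)}}{A^{(N)}}=\frac{\sum_lv_l}{1-\sum_lw_l}=\sum_{r\ge0}\ \sum_{0\le l_0,\dots,l_r\le N}v_{l_0}w_{l_1}\cdots w_{l_r}.
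\]
Let $\Gamma$ be the part of this sum with $r\le R$ and $l_0+\dots+l_r\le N$. There are at most $(C\Lambda)^{r+1}$ terms of order $r$. Each one with $l_0+\dots+l_r>N$ is bounded by $C\eta H2^{-N(\beta-1)}\Lambda^{-3r}\le C(b/a)\Lambda^{-3r}$. The terms with $r>R$ contribute at most $e^{-\Lambda}\le b$ in total. Thus $|\Gamma-D^{(N)}/A^{(N)}|\le C\Lambda b/a$, and \eqref{eq:ratio} yields
\begin{equation}\label{eq:Gamma}
|A\Gamma-D|\le C\Lambda b .
\end{equation}

\medskip\noindent\emph{Step 4: estimation of $\Gamma$.}
Given $a$, each $v_l$ and $w_l$ is a known constant plus a linear functional of $f$. Number the remaining blocks $0,\dots,R$, and let $\widehat v_l^{(i)}$ and $\widehat w_l^{(i)}$ be the empirical versions on block $i$. Then
\[
\widehat\Gamma=\sum_{r=0}^R\ \sum_{l_0+\dots+l_r\le N}\widehat v^{(0)}_{l_0}\,\widehat w^{(1)}_{l_1}\cdots\widehat w^{(r)}_{l_r}
\]
is conditionally unbiased for $\Gamma$.

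By Lemma~\ref{lem:local} and \eqref{eq:scale}, the sup norm and the variance of the kernel of $\theta^{(l)}/a$ are both at most $C2^{ld}\Lambda^{2d}a^{-1/\gamma}$. For the kernel of $D^{(l)}/\lambda$, both are at most $C2^{ld}$. All these quantities are bounded by $Cn\Lambda^{-10}\sigma_l$. Lemma~\ref{lem:moment} therefore shows that the centered empirical versions have $L^2$ norm at most $C\Lambda^{-4}\sigma_l^{1/2}$ and $L^\Lambda$ norm at most $C\Lambda^{-4}\nu_l$. In view of \eqref{eq:incr}, for a suitable constant $C_1$, each of the variables $U=\widehat v_l^{(i)}/(C_1\eta)$ and $U=\Lambda^3\widehat w_l^{(i)}$ satisfies
\[
\|U\|_\Lambda\le\nu_l,\qquad \EE U^2\le\nu_l,\qquad \VV(U)\le\sigma_l .
\]

Consider a product of independent variables $U_0,\dots,U_r$ of this kind whose levels sum to at most $N$. By \eqref{eq:design}, its $L^\Lambda$ norm and its second moment are at most $\nu_N$. Its variance is at most $(r+1)\sigma_N$. This is immediate if $\sigma_N>1$. If $\sigma_N\le1$, then every $\EE U_i^2\le1$, so that $\prod_i\EE U_i^2-\prod_i(\EE U_i)^2\le\sum_i\VV(U_i)$. Summing over the terms of $\widehat\Gamma$ with Minkowski's inequality gives
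\begin{equation}\label{eq:Gammahat}
\|\widehat\Gamma\|_\Lambda\le C\Lambda\eta\,\nu_N\le e^{-1},\qquad \VV(\widehat\Gamma)\le C\Lambda^2\eta^2\sigma_N .
\end{equation}

\medskip\noindent\emph{Step 5: the estimator and its bias.}
Let $[\,\cdot\,]$ denote projection onto $[-1,1]$, and define
\[
T=\widehat A\,\big(1-[\widehat\Gamma]\big)\in[0,2\widehat A].
\]
By \eqref{eq:Gammahat}, $\EE|\widehat\Gamma-[\widehat\Gamma]|\le\EE|\widehat\Gamma|^\Lambda\le e^{-\Lambda}\le b$. The two factors of $T$ are conditionally independent, so \eqref{eq:Gamma} bounds the conditional bias by $C\Lambda b$.

\medskip\noindent\emph{Step 6: the variance.}
The conditional variance is at most
\[
4\,\VV(\widehat A)+A^2\,\VV(\widehat\Gamma)\le\frac{C\Lambda a}{n\lambda^\kappa H^d}+C\Lambda^2\lambda^2\sigma_N .
\]
By \eqref{eq:design} and \eqref{eq:facts}, $\lambda^{2+\kappa}a^{-1/\gamma}\le a^{2+\kappa-1/\gamma}\le Ca$. The second term is therefore at most $\Lambda^C$ times the first, and the conditional variance is bounded by
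\[
\Lambda^C\,n^{-1}b^{-\kappa}\,a\,H_a^{\beta\kappa-d}.
\]
The function $a\mapsto aH_a^{\beta\kappa-d}$ is the maximum of two power functions, so its maximum on $[s_0,L]$ is attained at an endpoint. At $a=s_0$ it is at most $s_0$. At $a=L$, the variance bound is at most
\[
\Lambda^Cn^{-1}b^{-\kappa}\Big\{b^{(\beta\kappa-d)/\beta}+(b/n)^{(\beta\kappa-d)/(\beta+d)}\Big\}=\Lambda^C(u+u^q).
\]
This proves \eqref{eq:goal} conditionally on a good pilot.

\medskip\noindent\emph{Step 7: bad pilots.}
Whatever the pilot, $0\le T\le2\widehat A$ and $|B|\ge cb^\kappa$, since $\beta\kappa\ge d$. The conditional mean of $T$ is thus at most $2L$, and its conditional second moment is at most $Cb^{-\kappa}$. An event of probability $(b/n)^{\kappa+2}$ contributes at most $Cb$ to the bias and $Cb^2$ to the mean squared error. This completes the proof of \eqref{eq:goal}.\qed

\subsection{Proof of Corollary~\ref{cor:exponent}}

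For $t\ne\gamma$, the bias $n^{-t}$ eventually lies outside $[cr_n,Cn^{-\gamma}]$, so Theorems~\ref{thm:lower} and~\ref{thm:upper} agree up to logarithms. For $t<\gamma$, \eqref{eq:facts} gives $u\le1$, hence $u^q\le u$. This identifies $\Psi$. If $\kappa-1>d/\beta$, we are not in the exceptional case. Lemma~\ref{lem:signed} bounds the denominator in \eqref{eq:jump} by $Cn^{\gamma d/\beta-1}$. Theorem~\ref{thm:lower} bounds the numerator from below by $cn^{-1}r_n^{1-\kappa}\ge cn^{\gamma(\kappa-1)-1}$.\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

The box estimator with $B=B(h_\star,cb)$ gives the upper bound. For the lower bound, we may assume that $T$ is symmetric, because symmetrization preserves the mean and the sign and does not increase the variance. Let $f_t=(1-t)f_\star+t\,d!$. Then $P(t)=\EE_{f_t}T$ is a polynomial of degree at most $n$, and $|P(t)-t\,d!|\le b$ on $[0,1]$. Markov's inequality for the derivative of a polynomial gives $|P'(0)-d!|\le2n^2b$.

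Put $K(\bb z)=\EE_{f_\star}T(\bb z,\bb X_2,\dots,\bb X_n)\ge0$. Since $P'(0)=n\int K\,(d!-f_\star)\le n\,d!\int K$, we have $\int K\ge1/(2n)$ for $b\le1/(4n^2)$. Also, $\int K\rho\le CP(0)\le Cb$. Hence the integral of $K$ over $\{\rho\le4Cnb\}$ is at least $1/(4n)$, and the Cauchy--Schwarz inequality gives $\int K^2\ge cn^{-2}(nb)^{-\kappa}$. Finally, $f_{1/2}^{\otimes n}\ge2^{-n}\,d!\otimes f_\star^{\otimes(n-1)}$, so $\EE_{f_{1/2}}T^2\ge2^{-n}\int K^2$. The mean $P(1/2)$ is bounded, and the claim follows for $b$ small.\qed

\section{Proof of the results for undersmoothing and averaging}\label{sec:proofs2}

\subsection{Proof of Corollary~\ref{cor:rootn}}

If $d+j\ge4$, then $d>\omega$, so $\gamma<1/2$. The bias is eventually at most $n^{-1/2}$, and Corollary~\ref{cor:exponent} bounds the worst-case variance from below by $n^{\kappa/2-1-\gamma-o(1)}$. The number $\kappa/2-1-\gamma$ exceeds $-1/2$ when $\kappa\ge2$, and is positive when $\kappa\ge3$. This proves the two negative statements.

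For the positive ones, take $t=11/20$, which never equals $\gamma$. As $\beta\to\infty$, the limit of $\gamma$ is at least $1/2$, so $\limsup\Psi(t)\le\max\{-1,\kappa t-3/2\}$. This is negative for $\kappa\le5/2$, and smaller than $-1/2$ for $\kappa\le3/2$.\qed

\subsection{Proof of Corollary~\ref{cor:average}}

If $T$ has worst-case bias $b$ and worst-case variance $V$, the worst-case mean squared error of $\overline T$ is within a factor $2$ of $b^2+V/M$. The pooled rate has order $n^{-2t_\mu}$, and $t_\mu d/\beta-1-\mu=-2t_\mu$. By Lemma~\ref{lem:signed}, $\mathcal R_{n,M}^+\ge cn^{-2t_\mu}$.

The hypothesis implies $\kappa>d/\beta$ and $q>1$. Hence $\Psi(t)=td/\beta-1$ for $t<t_\star$, $t\ne\gamma$, whereas $\Psi$ is continuous and strictly larger than $td/\beta-1$ on $(t_\star,\infty)$. If $t_\mu<t_\star$, take $b=n^{-t}$ and let $t$ tend to $t_\mu$. If $t_\mu>t_\star$, choose $t\in(t_\star,t_\mu)$ so close to $t_\mu$ that $\Psi(t)-\mu>-2t_\mu$. Every $T\ge0$ has either $b^2>n^{-2t}$ or $V/M\ge n^{\Psi(t)-\mu-o(1)}$. Both exceed $n^{-2t_\mu}$ by a power of $n$.\qed

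\appendix
\section{Technical lemmas}\label{sec:tech}

The first lemma uses the coordinates of Section~\ref{sec:proofs}. Part (a) is a version of Glaeser's inequality \cite{Gl63}. Let $\Pi_h$ be the orthogonal projection in $L^2(Q_h)$ onto the polynomials of degree at most $k$.

\begin{lemma}[Local approximation]\label{lem:local}
Let $f\in\cF$, $0<H\le h\le h_\star$ and $0<\lambda\le1$. For $B=B(H,\lambda)$, write $\Delta g=|B|^{-1}\int_Bg-g(\bb0)$.
\begin{enumerate}
\item[(a)] We have $f\le2\theta+Ch^\omega$ on $Q_h$.
\item[(b)] The functional $\theta_h=(\Pi_hf)(\bb0)$ has a kernel bounded by $Ch^{-d}\ind_{Q_h}$, and $|\theta_h-\theta|\le Ch^\beta$.
\item[(c)] The functional $D_h=\Delta(\Pi_hf)$ has a kernel bounded by $C\lambda h^{-d}\ind_{Q_h}$. Moreover, $|\Delta f|\le C\lambda H$ and $|D_h-\Delta f|\le C\lambda Hh^{\beta-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\bb z\in Q_h$, let $\bb z'$ be $\bb z$ with the coordinates in $\cJ$ set to zero. Then $-\bb z'\in Q_h$. The gradient of $f$ is bounded and Lipschitz, so
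\[
f(\bb z)\le f(\bb z)+f(-\bb z')\le2\theta+\nabla f(\bb0)\cdot(\bb z-\bb z')+C\|\bb z\|^2\le2\theta+C\rho(\bb z),
\]
which gives (a).

Let $P$ be the Taylor polynomial of $f$ at $\bb0$ of degree $k$, so that $|f(\bb z)-P(\bb z)|\le C\|\bb z\|^\beta$. By scaling, the kernel of $\Pi_h$ is bounded by $Ch^{-d}$ on $Q_h\times Q_h$. Since $\Pi_hP=P$, we get $\sup_{Q_h}|\Pi_hf-P|\le Ch^\beta$, and (b) follows.

Consider a nonconstant monomial in $\bb z/h$. If it contains a coordinate from $\cJ$, it is bounded by $\lambda H/h$ on $B$. Otherwise, it either has degree one and averages to zero over $B$, or is bounded by $\lambda H^2/h^2$. By equivalence of norms, every polynomial $g$ of degree at most $k$ therefore satisfies
\[
|\Delta g|\le C\lambda(H/h)\sup_{Q_h}|g| .
\]
Applied to the kernel of $\Pi_h$, this bounds the kernel of $D_h$. It also gives $|\Delta(\Pi_hf-P)|\le C\lambda Hh^{\beta-1}$ and, with $h=h_\star$, $|\Delta P|\le C\lambda H$. Finally, $|\Delta(f-P)|\le C(\sqrt\lambda H)^\beta\le C\lambda H^\beta$ because $\beta\ge2$. This proves (c).
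\end{proof}

The second lemma is the standard moment form of Bernstein's inequality; see \cite[Chapter~2]{BLM13}.

\begin{lemma}[Moments of a sample mean]\label{lem:moment}
Let $\overline\xi$ be the mean of $n'$ independent copies of a variable $\xi$ with $|\xi|\le K$ and variance at most $\sigma^2$. There is a universal constant $C$ such that, for all $p\ge2$,
\[
\|\overline\xi-\EE\xi\|_p\le C\big\{\sigma(p/n')^{1/2}+Kp/n'\big\}.
\]
\end{lemma}

The last lemma is used in the proof of Theorem~\ref{thm:lower}. It keeps the small factor $\varepsilon$ even when $t$ is bounded, and this is what produces the jump.

\begin{lemma}[Tail of a sum]\label{lem:tail}
Let $\kappa>0$, $C_0\ge1$ and $0<\varepsilon\le1$. Let $S$ be the sum of $n$ independent copies $Y_i$ of a variable $Y\ge0$ such that $n\,\EE(Y\wedge1)\le C_0$ and
\[
n\,\PP(Y>y)\le\begin{cases}C_0\varepsilon y^{-(1+\kappa)/2},&0<y\le1,\\ C_0\varepsilon e^{-\kappa y},&y\ge1.\end{cases}
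\]
There is a constant $C$, depending only on $\kappa$ and $C_0$, such that $\PP(S>t)\le C\varepsilon te^{-\kappa t}$ whenever $C\le t\le1/\varepsilon$.
\end{lemma}

\begin{proof}
Let $S'=\sum_iY_i\ind_{\{Y_i\le1\}}$ and $\delta=2/(3+\kappa)$. Splitting at $Y=\varepsilon^\delta$ gives $n\,\EE[Y^2\ind_{\{Y\le1\}}]\le2C_0\varepsilon^\delta$. Take $\tau=\kappa+\delta\log(1/\varepsilon)$. Since $e^{\tau y}\le1+\tau y+e^\tau y^2$ on $[0,1]$, we have $\log\EE e^{\tau S'}\le\tau C_0+2C_0e^\kappa$. For $t\ge C_0+1/\delta$, it follows that
\[
\PP(S'>t)\le Ce^{-\tau(t-C_0)}\le C\varepsilon e^{-\kappa t}.
\]

Next, take $\tau'=\kappa-1/t>0$. Integrating the tail bound gives $n\,\EE[e^{\tau'Y}\ind_{\{Y>1\}}]\le C\varepsilon t\le C$. Also $n\,\EE[(e^{\tau'Y}-1)\ind_{\{Y\le1\}}]\le C$, so $(\EE e^{\tau'Y})^{n-1}\le C$. Therefore
\[
\PP\big(S>t,\ \max_iY_i>1\big)\le e^{-\tau't}\,n\,\EE[e^{\tau'Y}\ind_{\{Y>1\}}]\,(\EE e^{\tau'Y})^{n-1}\le C\varepsilon te^{-\kappa t}.
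\]
Adding the two bounds proves the lemma.
\end{proof}

\end{document}
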